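# All communicabilities of an undirected network with polynomially bounded weights in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgraph centralities and communicabilities of a network are the entries of the exponential of its adjacency matrix. They can span exponentially many orders of magnitude, so a small normwise error says nothing about most of them. The known algorithms that deliver every entry with small relative error take cubic time in the worst case. We show that fast matrix multiplication can be used in spite of the cancellation it causes. Let $A$ be symmetric of order $N$, with diagonal entries in $[-U,U]$ and off-diagonal entries in $\{0\}\cup[1/U,U]$. We give a deterministic algorithm that computes all entries of $\exp(A)$ with relative error $\varepsilon$ in $N^{\omega}\,\mathrm{polylog}(NU/\varepsilon)$ bit operations, where $\omega$ is an exponent of matrix multiplication. This covers heat kernels at all polynomially bounded times, and the problem is at least as hard as multiplying 0–1 matrices. The proof rests on a relative stability theorem for the exponential. For directed networks with $m$ edges and nonnegative weights at most $\beta$, where $\beta\ge1$, we give a randomized algorithm that uses $\beta N(m+N)\,\mathrm{polylog}(\beta N/\varepsilon)$ floating-point operations in expectation.

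## 1. Introduction

Many measures of importance in a network are entries of a matrix function. The best known are the subgraph centrality $\exp(A)_{uu}$ and the communicability $\exp(A)_{uv}$, where $A$ is the adjacency matrix [7, 8]. They account for walks of every length, and this makes them both informative and expensive.

Pozza and Tudisco [15] approached this expense through the shortest-path metric. They proved that the effect of a change of edges on an entry decays exponentially with the distance from the change; see [16] for related bounds. They also observed that the Lanczos runs that compute the diagonal of $\exp(A)$ produce all pairwise distances as a by-product, provided that the number of steps reaches the diameter. Distances alone, however, can be computed much faster. Breadth-first search takes time $O(Nm)$ on a graph with $N$ nodes and $m$ edges, and Seidel's algorithm [17] takes time $\tilde O(N^\omega)$ on an undirected unweighted graph. We ask the converse question: can the whole matrix $\exp(A)$ be computed within these bounds?

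The question is meaningful only if each entry is required to have a small *relative* error. Xue and Ye showed that the entries are well conditioned in this sense [21]. Algorithms with this guarantee were given in [22] and by Shao, Gao and Xue [18]. They rely on classical products of nonnegative matrices and take $\tilde O(N^3)$ operations. Fast matrix multiplication is stable only normwise [4, 14], and compensating with extra digits costs a factor of order $N$. To our knowledge, no subcubic bound was known for the exponential.

The closest earlier work concerns the inverse of a diagonally dominant M-matrix with polynomially bounded integer entries. Ghadiri, Nguyen and Yang [12] compute it to entrywise relative accuracy in $\tilde O(N^{\omega+1/2})$ bit operations, and in $\tilde O(Nm)$ when it is symmetric. A single symmetric system is solved in almost linear time in [9]. These methods use the fact that the contribution of a walk to the inverse is the product of the contributions of its parts. The factorials in the exponential series destroy this property.

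We answer the question in both regimes.

* For symmetric matrices with nonnegative off-diagonal entries, whose entries are polynomially bounded and whose nonzero off-diagonal entries are at least inverse polynomial, all entries of $\exp(A)$ can be computed deterministically in $\tilde O(N^\omega)$ bit operations (Theorem 5.1). No assumption is made on the diameter or on spectral gaps.
* For directed networks with bounded nonnegative weights, a randomized algorithm needs $\tilde O(N(m+N))$ floating-point operations (Theorem 5.10).

The first algorithm combines nested dissection [5, 11], selected inversion [6] and contour integration [13], on a hierarchy built by ball growing [1]. From Seidel [17] we take the idea that quantities which vary slowly along edges can be recovered by ordinary matrix products. Slow variation is also used for the inverse in [12]. The new ingredients are a balance between the size of a separator and the precision used on it, contours adapted to local spectral radii, and the stability theorem that justifies them. The second algorithm uses random hitting sets, as in [12, 19, 23], and a new estimate on walks that stay within few nodes.

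Section 2 fixes the notation and Section 3 explains the difficulty. Section 4 collects the approximation tools. The main results are proved in Section 5, and Section 6 gives two examples that delimit them.

## 2. Networks, the exponential and the cost model

The graph $G=(V,E)$ of an $N\times N$ matrix $A$ has an edge for each nonzero off-diagonal entry, and $d_G$ is the number of edges in a shortest path. The diameter of a set of nodes is measured with $d_G$. The weight $\mathrm{wt}(w)$ of a walk $w$ is the product of the entries of $A$ along it, loops being allowed, and $|w|$ is its length. Thus
$$\exp(A)_{uv}=\sum_{w:\,u\to v}\frac{\mathrm{wt}(w)}{|w|!}.$$
Inequalities and absolute values of matrices are entrywise, $\|\cdot\|$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius. For $0<\varepsilon\le1/2$, a matrix $Y$ of floating-point numbers has *relative accuracy* $\varepsilon$ if $|Y-\exp(A)|\le\varepsilon\exp(A)$.

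**Definition 2.1.** Let $U\ge1$ be an integer. A real symmetric matrix is *$U$-bounded* if its diagonal entries lie in $[-U,U]$ and its off-diagonal entries lie in $\{0\}\cup[1/U,U]$.

The entries of a $U$-bounded input are binary fractions with $O(\log(NU/\varepsilon))$ digits. The symbol $\tilde O$ hides factors polynomial in $\log(NU/\varepsilon)$. We let $\omega\ge2$ be any number such that $n\times n$ matrices of $B$-bit integers can be multiplied in $n^\omega B\,\mathrm{polylog}(nB)$ bit operations. The value $2.372$ is admissible [20], and faster integer matrix multiplication improves our bound accordingly.

For $N\ge2$ we use the parameters
$$W=\text{the least power of two}\ \ge 100NU/\varepsilon,\qquad b=\log_2W,\qquad h=\lceil\log_2N\rceil,\qquad J=4h+1 .$$
Note that $J\le W$ and $e^J=W^{O(1)}$.

If $\Theta$ is a rational matrix function vanishing at infinity, its *inverse Laplace transform* is $\frac1{2\pi i}\oint e^{tz}\Theta(z)\,dz$, where the contour encloses all poles. Products correspond to convolutions on $[0,t]$.

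If $\Phi$ is meromorphic in $\mathbb C$ with finitely many poles, its *regular part* is $\Phi$ minus its principal parts. It is entire, and it equals $\frac1{2\pi i}\oint\Phi(z)(z-x)^{-1}dz$ for any contour enclosing $x$ and the poles. It does not change when a rational function vanishing at infinity is added to $\Phi$.

## 3. Motivations

Attach a path with $3n$ nodes to a clique with $n\ge2$ nodes. Each node of the clique has subgraph centrality at least $e^{n-1}/n$. The far end of the path has centrality at most $e^2+\sum_{L\ge6n}n^L/L!<9$. A normwise error bound therefore needs $\Omega(N)$ digits before it says anything about that node. Fast matrix multiplication at this precision costs $N^{\omega+1}$, which is no better than the classical method.

Our remedy is to use high precision only on small matrices. For any $r$, the graph can be cut into pieces of diameter $\tilde O(r)$ whose boundaries contain $O(N/r)$ nodes in total. On a pair of pieces, the entries of $\exp(A)$ vary by a factor $2^{\tilde O(r)}$, so $\tilde O(r)$ digits and one common scale describe them all.

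The exponential does not factor across a boundary, but the resolvent does. We therefore also carry a dependence on the spectral parameter, and $\tilde O(r)$ sample points turn out to suffice. The cost at scale $r$ is then about
$$(N/r)^\omega\cdot r\cdot r\le N^\omega .$$

Two obstacles remain. First, a contour around the whole spectrum carries values of size $e^{\rho(A)}$, which ruin the small entries. Each pair of pieces needs its own contour. Second, large pieces need more digits than we can afford on the small pieces from which they are assembled. The errors made on small pieces must therefore be treated as perturbations of the network itself. This calls for a stability theorem that is relative and depends only on local spectral information, whereas the bounds of [15] are absolute and involve the whole field of values.

## 4. Cauchy sums

For integers $0\le\lambda\le W$ and $1\le j\le J$, consider the triangle
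$$\Delta_j(\lambda)=\{z:\ \operatorname{Re}z\ge-(j+1)W,\ \ |\operatorname{Im}z|\le j(\lambda+j-\operatorname{Re}z)\},$$
and let $\Omega_j(\lambda)$ be the closure of its complement. The triangles increase with $j$ and with $\lambda$. Their points satisfy $|z|\le W^{O(1)}$ and $\operatorname{Re}z\le\lambda+J$. The set $\Omega_1(\lambda)$ has distance at least $1/2$ from $[-W,\lambda]$. Below, "digits" of a complex number refer to its real and imaginary parts.

**Lemma 4.1.** Let $2\le j\le J-1$, and let $p$ be a power of two with $C_0b\le p\le W^{O(1)}$, where $C_0$ is an absolute constant. There are $\tilde O(p)$ nodes $z_a\in\partial\Delta_j(\lambda)$, which are binary fractions with $O(b)$ digits, and weights $w_a$ of modulus at most $2^{O(p)}$, with the following property. If $\Phi$ is analytic and $\|\Phi\|\le M$ on the ring $\Delta_{j+1}(\lambda)\cap\Omega_{j-1}(\lambda)$, then
$$\Big\|\frac1{2\pi i}\oint_{\partial\Delta_j(\lambda)}\frac{\Phi(z)}{z-x}\,dz-\sum_a\frac{w_a\Phi(z_a)}{z_a-x}\Big\|\le2^{-p}M\qquad\text{for }x\in\Delta_{j-1}(\lambda)\cup\Omega_{j+1}(\lambda).$$
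Every such $x$ has distance at least $1/(2J)$ from $\partial\Delta_j(\lambda)$. The nodes, and $O(p)$ digits of the weights, can be computed in $\tilde O(p^2)$ bit operations.

*Proof.* For $z\in\partial\Delta_j$ put $\tau(z)=\lambda+j+1-\operatorname{Re}z\in[1,(j+3)W]$ and $\varrho(z)=\tau(z)/(2J)<W$. We claim that the closed disc of radius $\varrho$ about $z$ lies in the interior of the ring. The claim gives the distance bound.

Let $z'$ be a point of the disc. It satisfies $\operatorname{Re}z'>-(j+2)W$ and $|\operatorname{Im}z'|\le j(\tau-1)+\varrho<(j+1)(\tau-\varrho)$, so it is interior to $\Delta_{j+1}$. If $z$ is on the vertical side, then $\operatorname{Re}z'<-jW$. Otherwise $|\operatorname{Im}z'|\ge j(\tau-1)-\varrho>(j-1)(\tau-2+\varrho)$. In both cases $z'\notin\Delta_{j-1}$.

Bisect the sides repeatedly until each panel has length at most $\varrho(c)/8$, where $c$ is its midpoint. Each panel contributes at least a constant times $1/J$ to $\oint|dz|/\tau(z)=O(Jb)$. So there are $O(J^2b)$ panels, and their endpoints have $O(b)$ digits.

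On a panel from $\alpha$ to $\alpha'$, use the interpolatory rule with the nodes $\alpha+(\alpha'-\alpha)k/p$, $0\le k<p$. The integrand is bounded by $2M/\varrho(c)$ on the disc of radius $\varrho(c)/2$ about $c$. Hermite's remainder formula bounds the error on the panel by $(2/7)^{p+1}M$. Summing over the panels gives the estimate.

The Lagrange polynomials of the nodes $0,\dots,p-1$ are bounded by $(2e)^p$ on $[0,p]$, which bounds the weights. Their integrals are $q(k)/s'(k)$, where
$$s(x)=\prod_{k<p}(x-k),\qquad q(y)=\int_0^p\frac{s(x)-s(y)}{x-y}\,dx .$$
The coefficients of $p!\,q$ are integers with $\tilde O(p)$ digits, obtained from those of $s$ by one convolution. The values are then given by Lemma 4.2(ii) below. ∎

A *Cauchy sum of size $p$* is a function $\sum_ac_a/(z_a-x)$ with $\tilde O(p)$ terms, whose nodes have $O(b)$ digits and whose coefficients have $\tilde O(p)$ digits. A *polynomial of size $p$* has degree $\tilde O(p)$ and coefficients with $\tilde O(p)$ digits.

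**Lemma 4.2.** The following operations can be performed exactly.

(i) A scalar Cauchy sum of size $p$ is written as a quotient of polynomials of size $p$ in $\tilde O(p^2)$ bit operations. The denominator depends only on the nodes.

(ii) A polynomial of size $p$ is evaluated at $\tilde O(p)$ points with $O(b)$ digits in $\tilde O(p^2)$ bit operations.

(iii) Two $n\times n$ matrices of polynomials of size $p$ are multiplied in $\tilde O(n^\omega p^2)$ bit operations.

*Proof.* After scaling by powers of two, all data and results are Gaussian integers with $\tilde O(p)$ digits. We may therefore compute modulo a power of two with $\tilde O(p)$ digits. The subproduct tree algorithms for (i) and (ii) take $\tilde O(p)$ ring operations and divide only by monic polynomials [10, Chapter 10]. Kronecker substitution reduces (iii) to products of matrices of $\tilde O(p^2)$-bit integers. ∎

## 5. Main results

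**Theorem 5.1.** There is a deterministic algorithm that, given a $U$-bounded matrix $A$ of order $N$ and $0<\varepsilon\le1/2$, computes $\exp(A)$ with relative accuracy $\varepsilon$ in $\tilde O(N^\omega)$ bit operations.

The proof occupies Sections 5.1–5.4. We treat connected components separately, so we assume that $G$ is connected and $N\ge2$. We also add $U$ to the diagonal, and multiply by $e^{-U}$ at the end. From now on $A\ge0$ and $N+\rho(A)+2\le W$. We write
$$K(t)=\exp(tA),\qquad\sigma=1/W .$$

### 5.1. Relative stability of the exponential

Part (a) of the next lemma is essentially due to Xue and Ye [21]. We include a short proof.

**Lemma 5.2.** Let $Q,Q'\subseteq V$ have diameter at most $r$.

(a) For $s\ge0$, $K(1+s)\le e^{(N+\rho(A))s}K(1)$. In particular $K(1+k\sigma)\le e^kK(1)$.

(b) For $u,v\in Q$ and $t\ge0$, $e^{t\rho(A_{QQ})}\le W^{4r}K(t+2\sigma)_{uv}$.

(c) For $u,u'\in Q$ and $v,v'\in Q'$, $K(1)_{u'v'}\le e^2W^{4r}K(1)_{uv}$.

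*Proof.* Cut a walk from $u$ to $v$ at its last visit to $u$, then at its last visit to the next node, and so on. This produces a self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_l)$ and, for each $k$, a closed walk at $\gamma_k$ that avoids $\gamma_0,\dots,\gamma_{k-1}$. Let $A_k$ be $A$ with these $k$ nodes deleted. For large $|z|$ we obtain
$$\big((z-A)^{-1}\big)_{uv}=\sum_\gamma\mathrm{wt}(\gamma)\prod_{k=0}^l\big((z-A_k)^{-1}\big)_{\gamma_k\gamma_k}.$$
With $g_k(t)=\exp(tA_k)_{\gamma_k\gamma_k}$, the inverse Laplace transform is
$$K(t)_{uv}=\sum_\gamma\mathrm{wt}(\gamma)\,t^l\int_{\substack{s_k\ge0\\ s_0+\dots+s_l=1}}\ \prod_{k=0}^lg_k(ts_k)\,ds_1\cdots ds_l .$$
By symmetry, $g_k$ is a nonnegative combination of exponentials with rates at most $\rho(A)$. So $g_k(ts)\le e^{\rho(A)(t-1)s}g_k(s)$ for $t\ge1$. Hence $K(t)\le t^{N-1}e^{\rho(A)(t-1)}K(1)$, which gives (a).

If $d=d_G(u,v)$, a shortest path shows that $K(\sigma)_{uv}\ge(\sigma/U)^d/d!\ge W^{-2d}$. Therefore
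$$K(t+2\sigma)_{uv}\ge\sum_{a\in Q}K(\sigma)_{ua}K(t)_{aa}K(\sigma)_{av}\ge W^{-4r}\operatorname{tr}\exp(tA_{QQ}),$$
which gives (b). In the same way $K(1+2\sigma)_{uv}\ge W^{-4r}K(1)_{u'v'}$, and (c) follows from (a). ∎

The perturbations that we need depend on the spectral parameter. In the time domain they act as edges with memory, and they need not be nonnegative.

**Theorem 5.3.** Let $\Theta(z)$ be a rational matrix function vanishing at infinity. Suppose that its inverse Laplace transform $\theta$ satisfies
$$|\theta(t)|\le\eta\,K(t+2\sigma)\qquad(0\le t\le1)$$
with $\eta\le1/100$. Let $\tilde K$ be the inverse Laplace transform of $(z-A-\Theta(z))^{-1}$. Then
$$|\tilde K(1)-K(1)|\le4\eta K(1),\qquad K(t+2\sigma)\,|\tilde K(1-t)|\le8K(1)\quad(0\le t\le1).$$

*Proof.* The Neumann series on a large circle gives $\tilde K=\sum_{k\ge0}K*(\theta*K)^{*k}$. At a time $t\le1$, the $k$th term is an integral over a simplex of volume at most $1/(2k)!$. By the semigroup property, its integrand is bounded in modulus by $\eta^kK(t+2k\sigma)$.

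Lemma 5.2(a) now bounds $|\tilde K(1)-K(1)|$ by $K(1)\sum_{k\ge1}(e^2\eta)^k/(2k)!\le4\eta K(1)$. Similarly,
$$K(t+2\sigma)|\tilde K(1-t)|\le\sum_{k\ge0}\frac{\eta^k}{(2k)!}K\big(1+(2k+2)\sigma\big)\le e^2(1+4\eta)K(1)\le8K(1).\qquad∎$$

### 5.2. A hierarchy of pieces with small diameter

A *piece* is a set $Q$ of edges, and $V_Q$ is the set of their endpoints. Given a partition of $E$ into pieces, the *boundary* $\partial Q$ consists of the nodes of $V_Q$ that also belong to another piece. Put $r_i=2^{i+2}h$.

**Lemma 5.4.** In time $\tilde O(N^2)$ one can construct partitions $\mathcal P_1,\dots,\mathcal P_h=\{E\}$ of $E$, each refining the next, with the following properties. For $Q\in\mathcal P_i$ the set $V_Q$ has diameter at most $r_i$, and
$$\sum_{Q\in\mathcal P_i}|V_Q|\le3N,\qquad\sum_{Q\in\mathcal P_i}|\partial Q|\le8N/2^i .$$

*Proof.* For $i=h-1,\dots,1$, split each piece of $\mathcal P_{i+1}$ as follows. In what remains of the piece, choose a non-isolated node and let $B_s$ be the ball of radius $s$ around it. Take the least $s$ with $|B_{s+1}|\le(1+2^{-i})|B_s|$. Then $s\le2^ih$. The remaining edges that meet $B_s$ form a new piece, with node set $B_{s+1}$ and diameter at most $2s+2\le r_i$. Delete these edges and the nodes of $B_s$, and repeat.

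The deleted balls are disjoint, so the total number of nodes, counted with multiplicity, grows by a factor at most $1+2^{-i}$. Hence
$$\sum_{Q\in\mathcal P_i}|V_Q|\le N\exp(2^{1-i})\le N+4N/2^i .$$
A node in $k\ge2$ pieces contributes $k-1$ to the excess over $N$, and $k\le2(k-1)$ to the sum of the boundary sizes. ∎

The *children* of $Q\in\mathcal P_i$ are the pieces of $\mathcal P_{i-1}$ contained in it. Pieces of $\mathcal P_1$ have no children. Let $S_0=V$ and $S_i=\bigcup_{Q\in\mathcal P_i}\partial Q$, so that $S_0\supseteq S_1\supseteq\dots\supseteq S_h=\emptyset$. For $Q\in\mathcal P_i$ put
$$F_Q=V_Q\cap S_{i-1},\qquad I_Q=F_Q\setminus\partial Q .$$
For $i\ge2$, $F_Q$ is the union of the boundaries of the children of $Q$. The set $S_{i-1}$ is the disjoint union of $S_i$ and the sets $I_Q$. A node of $I_Q$ belongs to no other piece of $\mathcal P_i$, so all its neighbours are in $V_Q$. Moreover,
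$$\sum_{Q\in\mathcal P_i}|F_Q|\le n_i:=16N/2^i .$$
No work is needed at level $i$ for a piece with $F_Q=\emptyset$.

For each piece we compute an integer $\lambda_Q$ with
$$\rho(A_{V_QV_Q})\le\lambda_Q\le\rho(A_{V_QV_Q})+2 .$$
It suffices to square the submatrix $O(b)$ times, with normalization and $\tilde O(1)$ digits, and take the corresponding root of the Frobenius norm. The total cost is $\tilde O(N^\omega)$. By taking maxima we ensure that $\lambda_Q$ is at least the value of each child. Lemma 5.2(b) gives, for $Q\in\mathcal P_i$,
$$e^{t\lambda_Q}\le e^2W^{4r_i}K(t+2\sigma)_{uv}\qquad(u,v\in V_Q,\ 0\le t\le1).\tag{5.1}$$

The precision at level $i$ is a power of two $p_i\in[Cr_ib,\,2Cr_ib]$, where $C$ is a large absolute constant. The exponents in the error and norm bounds written as $W^{O(1)}$ below do not depend on $C$. We will use
$$2^{-p_i}\le W^{-Cr_i},\qquad r_i\ge8h,\qquad n_i^\omega p_i^2=\tilde O(N^\omega).\tag{5.2}$$

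### 5.3. The upward pass

For $i=1,\dots,h$ and $Q\in\mathcal P_i$ we construct a symmetric matrix $T_Q(z)$ of Cauchy sums, indexed by $\partial Q$. Matrices are extended by zeros where needed. Let $Y_Q$ be the sum of the matrices $T_{Q'}$ over the children $Q'$ of $Q$. With $I=I_Q$ and $\partial=\partial Q$, define
$$D_Q=\big[(z-A-Y_Q)_{II}\big]^{-1},\qquad B_Q=(A+Y_Q)_{I\partial},$$
$$T_Q^\circ=(Y_Q)_{\partial\partial}+B_Q^TD_QB_Q,\qquad P_Q=\begin{pmatrix}D_QB_Q\\ \mathrm{Id}\end{pmatrix}.$$
The rows of $P_Q$ are indexed by $F_Q=I\cup\partial$.

The functions $T^\circ_Q$, $D_Q$ and $D_QB_Q$ are rational and vanish at infinity. For each of them, say $\Phi$, we form the Cauchy sum $-\sum_aw_a\Phi(z_a)/(z_a-x)$ from Lemma 4.1, with $j=2i$, $\lambda=\lambda_Q$ and $p=p_i$. The coefficients are rounded to $O(p_i)$ digits, preserving symmetry where it is present. This defines $T_Q$ and $\hat D_Q$ and, with the identity block appended, $\hat P_Q$.

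**Lemma 5.5.** Let $Q\in\mathcal P_i$. The functions $D_Q,P_Q,T_Q^\circ$ are analytic with norm at most $W^{O(1)}$ on $\Omega_{2i-1}(\lambda_Q)$. On $\Omega_{2i+1}(\lambda_Q)$,
$$\|T_Q-T_Q^\circ\|,\ \ \|\hat D_Q-D_Q\|,\ \ \|\hat P_Q-P_Q\|\ \le\ W^{O(1)}2^{-p_i}.\tag{5.3}$$
The pass takes $\tilde O(N^\omega)$ bit operations.

*Proof.* Mark with a star the functions obtained if no approximation is made at any level. Put $O=V_Q\setminus\partial Q$. Schur complements can be taken in stages, so
$$D_Q^*=\big((z-A_{OO})^{-1}\big)_{II},\qquad T_Q^*=A_{\partial O}(z-A_{OO})^{-1}A_{O\partial}.$$
The spectrum of $A_{OO}$ lies in $[-W,\lambda_Q]$. Hence $\|D_Q^*\|\le2$ and $\|T_Q^*\|\le2W^2$ on $\Omega_1(\lambda_Q)$.

Let $\delta_i$ be the largest value of $\|T_Q-T_Q^*\|$ on $\Omega_{2i+1}(\lambda_Q)$ over $Q\in\mathcal P_i$, and let $\delta_0=0$. Suppose that $W\delta_{i-1}\le1/4$. Since $\lambda_Q$ dominates the values of the children, $\|Y_Q-Y_Q^*\|\le W\delta_{i-1}$ on $\Omega_{2i-1}(\lambda_Q)$. On this set $D_Q$ is therefore analytic with $\|D_Q\|\le4$, the other norm bounds follow, and $\|T_Q^\circ-T_Q^*\|\le W^{O(1)}\delta_{i-1}$.

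Cauchy's formula for the exterior of $\Delta_{2i}(\lambda_Q)$ and Lemma 4.1 now give (5.3). Thus $\delta_i\le W^{O(1)}(\delta_{i-1}+2^{-p_i})$. By (5.2), $\delta_i\le W^{O(h)-8Ch}$, which closes the induction when $C$ is large.

At level $i$ we evaluate at most $n_i^2$ scalar Cauchy sums, each at $\tilde O(p_i)$ nodes. By Lemma 4.2 this costs $\tilde O(n_i^2p_i^2)$. At each node of each piece we then need a few products and one inverse, to $O(p_i)$ digits. The matrix to be inverted and its inverse both have norm at most $W^{O(1)}$. So $\tilde O(1)$ steps of the Newton–Schulz iteration with $\tilde O(p_i)$ digits suffice. The total is $\tilde O\big(p_i^2\sum_Q|F_Q|^\omega\big)=\tilde O(N^\omega)$. ∎

The errors (5.3) at low levels are far larger than $2^{-p_i}$ for high levels $i$. We absorb them into the problem by putting
$$\Theta=\sum_{i}\sum_{Q\in\mathcal P_i}(T_Q-T_Q^\circ),\qquad R(z)=(z-A-\Theta(z))^{-1}.$$
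Both functions are symmetric.

**Lemma 5.6.** The function $\Theta$ satisfies the hypothesis of Theorem 5.3 with $\eta=1/W$. For all $Q,Q'\in\mathcal P_i$,
$$R_{F_Q,F_{Q'}}=\mathbf 1_{Q=Q'}\,D_Q+P_Q\,R_{\partial Q,\partial Q'}\,P_{Q'}^T .\tag{5.4}$$

*Proof.* Compute the inverse Laplace transform of $T_Q-T_Q^\circ$ on $\partial\Delta_J(\lambda_Q)$. It is supported on $\partial Q\times\partial Q$. By (5.3) and (5.1), for $0\le t\le1$ its $(u,v)$ entry has modulus at most
$$W^{O(1)}2^{-p_i}e^{t\lambda_Q}\le W^{O(1)+(4-C)r_i}K(t+2\sigma)_{uv}.$$
There are $O(Nh)$ pieces, so the first claim holds for large $C$.

We show by induction on $i$ that the Schur complement of $z-A-\Theta$ on $S_i$ is
$$z-A_{S_iS_i}-\sum_{Q\in\mathcal P_i}T_Q-\sum_{k>i}\sum_{Q\in\mathcal P_k}(T_Q-T_Q^\circ),\tag{5.5}$$
where $\mathcal P_0=\emptyset$. In the matrix (5.5) for $i-1$, the double sum is supported on $S_i\times S_i$. The submatrix on $S_{i-1}\setminus S_i$ is therefore block diagonal, with blocks $D_Q^{-1}$ for $Q\in\mathcal P_i$. The set $I_Q$ is coupled only to $\partial Q$, through $-B_Q$.

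Eliminating all the sets $I_Q$ replaces $\sum_{Q'\in\mathcal P_{i-1}}T_{Q'}$ by $\sum_{Q\in\mathcal P_i}T_Q^\circ$. Combining this with the terms $k=i$ of the double sum gives (5.5) for $i$. The block inversion formula for this elimination step is (5.4). ∎

### 5.4. The downward pass

Let $X$ be the regular part of $ze^zR(z)$. We have
$$\frac{ze^z}{z-x}=e^z+x\int_0^1e^{(1-t)z+tx}\,dt+\frac{xe^x}{z-x},$$
and $R(z)/(z-x)=O(z^{-2})$ at infinity. Therefore
$$X(x)=\tilde K(1)+x\int_0^1\tilde K(1-t)\,e^{tx}\,dt .\tag{5.6}$$
In particular $X(0)=\tilde K(1)$, which is the matrix we shall approximate.

For a pair $Q,Q'\in\mathcal P_i$, abbreviate
$$\lambda=\max(\lambda_Q,\lambda_{Q'}),\qquad\mu=\min_{u\in V_Q,\,v\in V_{Q'}}K(1)_{uv},$$
$$\Phi(z)=\mathbf 1_{Q=Q'}\,ze^zD_Q(z)+P_Q(z)\,X_{\partial Q,\partial Q'}(z)\,P_{Q'}(z)^T .$$
The algorithm does not need to know $\mu$.

**Lemma 5.7.** The regular part of $\Phi$ is $X_{F_Q,F_{Q'}}$, and the poles of $\Phi$ are interior to $\Delta_{2i-1}(\lambda)$. On $\Delta_J(\lambda)$,
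$$\|X_{V_Q,V_{Q'}}(z)\|+\mathbf 1_{Q=Q'}|ze^z|\le W^{O(1)+8r_i}\mu .$$

*Proof.* The function $ze^zR-X$ is rational and vanishes at infinity, while $P_Q$ and $P_{Q'}$ are rational and bounded there. By (5.4), $ze^zR_{F_Q,F_{Q'}}-\Phi$ is also rational and vanishes at infinity. This proves the first claim. The poles are located by Lemma 5.5, because $X$ is entire.

By symmetry we may assume $\lambda=\lambda_Q$. Let $u\in V_Q$, $v\in V_{Q'}$ and $z\in\Delta_J(\lambda)$. Using (5.1), Theorem 5.3 and Lemma 5.2(c) in turn, we get
$$|\tilde K(1-t)_{uv}e^{tz}|\le W^{O(1)+4r_i}K(t+2\sigma)_{uu}|\tilde K(1-t)_{uv}|\le W^{O(1)+4r_i}K(1)_{uv}\le W^{O(1)+8r_i}\mu .$$
The bound on $X$ follows from (5.6). If $Q=Q'$, then (5.1) with $t=1$ and Lemma 5.2(a) give $e^\lambda\le e^4W^{4r_i}\mu$. ∎

*Proof of Theorem 5.1.* After the upward pass we process the levels $i=h,\dots,1$. Put $j=2h+2i$. For each pair $Q,Q'\in\mathcal P_i$ we construct a matrix $\hat X^{QQ'}$ of Cauchy sums, indexed by $F_Q\times F_{Q'}$. Its nodes lie on $\partial\Delta_j(\lambda)$, and it will satisfy
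$$\|\hat X^{QQ'}-X_{F_Q,F_{Q'}}\|\le\gamma_i\,\mu\quad\text{on }\Delta_{j-1}(\lambda),\tag{5.7}$$
with $\gamma_i\le1/W$. It is stored as one power of two times a matrix of Cauchy sums whose coefficients are Gaussian integers with $O(p_i)$ digits.

*Construction.* Let $Z$ be the submatrix on $\partial Q\times\partial Q'$ of the matrix already built for the parents of $Q$ and $Q'$. For $i=h$ it is empty, and we set $\gamma_{h+1}=0$. Define
$$\hat\Phi(z)=\mathbf 1_{Q=Q'}\,ze^z\hat D_Q(z)+\hat P_Q(z)Z(z)\hat P_{Q'}(z)^T .$$
Let $\hat X^{QQ'}(x)$ be the sum $\sum_aw_a\hat\Phi(z_a)/(z_a-x)$ from Lemma 4.1, with parameters $j,\lambda,p_i$ and with the rounding described below.

*Accuracy.* The pair of parents has a value of $\lambda$ at least as large and a value of $\mu$ at most as large. Hence $Z$ is analytic on $\Delta_{j+1}(\lambda)$ and differs there from $X_{\partial Q,\partial Q'}$ by at most $\gamma_{i+1}\mu$. Since $j-1\ge2i+1$, the bounds (5.3) hold on $\Omega_{j-1}(\lambda)$.

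So $\hat\Phi$ is analytic on the ring $\Delta_{j+1}(\lambda)\cap\Omega_{j-1}(\lambda)$. By Lemmas 5.5 and 5.7, on this ring each of its two terms has norm at most $W^{O(1)+8r_i}\mu$, and
$$\|\hat\Phi-\Phi\|\le W^{O(1)}\big(\gamma_{i+1}+W^{8r_i}2^{-p_i}\big)\mu .$$
By Lemma 5.7, $X_{F_Q,F_{Q'}}$ is the Cauchy integral of $\Phi$ over $\partial\Delta_j(\lambda)$. Replacing $\Phi$ by $\hat\Phi$ changes this integral on $\Delta_{j-1}(\lambda)$ by at most $W^{O(1)}$ times the last bound. We then apply Lemma 4.1 to $\hat\Phi$ itself, so the size of the quadrature weights does not amplify earlier errors.

We evaluate each entry of the two terms of $\hat\Phi(z_a)$ with relative error $2^{-C'p_i}$, and form the coefficients $w_a\hat\Phi(z_a)$ in floating-point arithmetic of the same precision. Then we round all coefficients of the block to multiples of one power of two, chosen close to $2^{-C'p_i}$ times the largest of them. All these numbers have modulus at most $2^{O(p_i)}\mu$. For a large constant $C'$, rounding therefore adds at most $2^{-p_i}\mu$ to the error in (5.7). Altogether we may take
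$$\gamma_i=W^{O(1)}\big(\gamma_{i+1}+W^{(8-C)r_i}\big).$$
Since $r_i\ge8h$, this gives $\gamma_i\le1/W$ at all levels when $C$ is large.

At level $1$ we have $F_Q=V_Q$, so each pair $(u,v)$ occurs in some block. Also $0\in\Delta_{j-1}(\lambda)$. By (5.6), (5.7), Lemma 5.6 and Theorem 5.3,
$$|\hat X^{QQ'}_{uv}(0)-K(1)_{uv}|\le\frac5W\,K(1)_{uv}\le\frac\varepsilon{20}\,K(1)_{uv}.$$
We output the real part, multiplied by $e^{-U}$ and rounded to $O(b)$ significant digits.

*Cost.* By Lemma 4.2(i), write
$$\hat P_Q=\mathbf P_Q/q_Q,\qquad Z=2^{\kappa_{QQ'}}\,\mathbf Z_{QQ'}/q_{QQ'} .$$
Here $q_Q$ and $q_{QQ'}$ are scalar polynomials, and $\mathbf P_Q$ and $\mathbf Z_{QQ'}$ are polynomial matrices, all of size $p_i$. Scales and denominators vary from pair to pair, but they are scalars and can be set aside. The remaining numerators $\mathbf P_Q\mathbf Z_{QQ'}\mathbf P_{Q'}^T$ are the blocks of the single product
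$$\operatorname{diag}(\mathbf P_Q)\cdot\big[\mathbf Z_{QQ'}\big]_{Q,Q'\in\mathcal P_i}\cdot\operatorname{diag}(\mathbf P_{Q'})^T .$$
Its factors have dimensions at most $n_i$. By Lemma 4.2(iii), it is computed exactly in $\tilde O(n_i^\omega p_i^2)$ bit operations.

By Lemma 4.2(ii), each of its at most $n_i^2$ entries is evaluated exactly at the nodes of its own pair in $\tilde O(p_i^2)$ operations. The same holds for the denominators and for the entries of $\hat D_Q$. Division gives the values with the required relative error. Each $e^{z_a}$ costs $\tilde O(p_i)$ operations [3]. All floating-point exponents have $\tilde O(1)$ digits. By (5.2), each of the $h$ levels costs $\tilde O(N^\omega)$. ∎

**Corollary 5.8.** Consider an undirected network without isolated nodes, with weights in $[1/U,U]$, adjacency matrix $A$ and degree matrix $D$. Let $\beta\in[1/U,U]$, and let the weights and $\beta$ have $O(\log(NU/\varepsilon))$ binary digits. Each of the matrices
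$$\exp(\beta A),\qquad\exp(-\beta(D-A)),\qquad\exp(\beta D^{-1/2}AD^{-1/2}),\qquad\exp(\beta D^{-1}A)$$
can be computed with relative accuracy $\varepsilon$ in $\tilde O(N^\omega)$ bit operations.

*Proof.* The first three arguments are $NU^3$-bounded, and Theorem 5.1 applies directly to the first two. For the third, say $H$, round the entries down to get a symmetric $H'$ with $H'\le H\le(1+\xi)H'$. Lemma 5.2(a) gives $\exp(H')\le\exp(H)\le e^{(N+U)\xi}\exp(H')$. So it suffices to take $\xi=\varepsilon/(10(N+U))$ and compute $\exp(H')$ with relative accuracy $\varepsilon/4$. The fourth matrix is diagonally similar to the third. ∎

### 5.5. Directed networks

In this subsection $A$ is any nonnegative matrix of order $N\ge2$, with entries at most an integer $\beta\ge1$. The *mass* of a walk $w$ is $\mathrm{wt}(w)/|w|!$. A *segment* is a run of consecutive steps. We first show that walks which stay long within few nodes have negligible mass.

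**Lemma 5.9.** Let $1\le k\le N$, $q\ge22\beta kh$ and $a\ge0$ be integers. Consider the walks from $u$ to $v$ of length at least $a+q$ whose steps $a+1,\dots,a+q$ visit at most $k$ distinct nodes. Their total mass is at most $2^{-q}\exp(A)_{uv}$.

*Proof.* Erase the loops of this segment, in chronological order. We obtain a walk $w'$ from $u$ to $v$ that is shorter than $w$ by at least $q-k$ steps. The mass of $w$ is at most $\beta^q/(q-k)!$ times that of $w'$.

The walk $w$ is determined by $w'$ and the original segment, and there are at most $N^kk^{q+1}$ possible segments. Since $(q-k)!\ge(q/e)^qq^{-k}$, the total mass is at most
$$k(Nq)^k(e\beta k/q)^q\,\exp(A)_{uv}.$$
Finally, $e\beta k/q\le1/8$ and $k(Nq)^k\le N^{3k}(q/k)^k\le4^q$. ∎

**Theorem 5.10.** Let $A\ge0$ have order $N\ge2$ and $m$ nonzero entries, all at most the integer $\beta\ge1$. Put $\ell=\lceil\log_2(\beta N/\varepsilon)\rceil$. There is a randomized algorithm that computes $\exp(A)$ with relative accuracy $\varepsilon$, with probability at least $1-1/N$. In expectation it uses $\beta N(m+N)\,\ell^{O(1)}$ additions, multiplications and divisions of nonnegative floating-point numbers. These have $O(\ell)$-digit mantissas and unrestricted exponents.

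*Proof.* Let $L_0=V$ and $L_{h+1}=\emptyset$. For $1\le i\le h$, put each node in $L_i$ independently with probability $2^{-i}$. With a large constant $C$, let
$$k_i=C2^i\ell,\qquad q_i=22\beta k_ih .$$
Call a walk *good* if, for each $1\le i\le h+1$, all its segments of $q_i$ steps visit $L_i$. Parts of good walks are good.

By Lemma 5.9 with $k=N$ and $a=0$, the walks of length at least $q_{h+1}$ have mass at most $2^{-q_{h+1}}\exp(A)_{uv}$. For the shorter walks, fix $i\le h$ and one of at most $q_{h+1}$ positions of a segment of $q_i$ steps. The walks in which this segment visits at most $\min(k_i,N)$ nodes have mass at most $2^{-q_i}\exp(A)_{uv}$. Any other such segment misses $L_i$ with probability at most $e^{-C\ell}$.

For large $C$, the expected mass of the walks from $u$ to $v$ that are not good is therefore at most $\varepsilon\exp(A)_{uv}/(2N^3)$. By Markov's inequality and a union bound, with probability at least $1-1/N$ this mass is at most $\frac\varepsilon2\exp(A)_{uv}$ for all pairs.

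The matrices $\varphi_j=\sum_{l\ge0}A^l/(l+j)!$ satisfy $\varphi_0=\exp(A)$ and
$$\varphi_j=\mathrm{Id}/j!+\varphi_{j+1}A=\mathrm{Id}/j!+A\varphi_{j+1}.$$
Let $s_i=q_1+\dots+q_i$ and $s_0=0$. For $i=h,\dots,0$, stage $i$ approximates the rows and the columns of $\varphi_j$ indexed by $L_i$, for all $j\le s_i$.

For the row $u\in L_i$, start from $x_{s_{i+1}+1}=0$. For $j=s_{i+1},\dots,0$, compute
$$x_j=e_u^T/j!+x_{j+1}A,$$
where $e_u$ is the $u$th coordinate vector. After each step, overwrite the entries $x_j(v)$ with $v\in L_{i+1}$ by the values of $(\varphi_j)_{uv}$ from the *columns* computed in stage $i+1$. Columns are computed in the same way from the rows of stage $i+1$.

We claim that, in exact arithmetic and for $j\le s_i$, each value computed in stage $i$ lies between
$$\sum_{w:\,u\to v\ \text{good}}\frac{\mathrm{wt}(w)}{(|w|+j)!}\qquad\text{and}\qquad(\varphi_j)_{uv}.$$
The upper bound follows from monotonicity. For the lower bound, consider a row and unroll the recurrence. A good walk that avoids $L_{i+1}$ has fewer than $q_{i+1}$ steps, and it is counted directly. Any other good walk splits, at its last visit to $L_{i+1}$, into a good walk and a tail of $d\le q_{i+1}$ steps. Since $j+d\le s_{i+1}$, the first part is counted, by induction, in the value that was written into $x_{j+d}$. Columns are treated symmetrically, and the claim follows.

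Stage $0$ thus gives $\exp(A)$ with relative accuracy $\varepsilon/2$. Stage $i$ costs $O(|L_i|\,s_{i+1}(m+N))$ operations, whose expectation is $O(\beta N(m+N)\ell h)$. No subtraction occurs, and each term passes through $O(Ns_{h+1})$ roundings. Mantissas with $O(\ell)$ digits therefore keep the total relative error below $\varepsilon$. ∎

For an unweighted directed network with $O(N)$ edges, this computes all $N^2$ communicabilities in $N^2\,\mathrm{polylog}(N/\varepsilon)$ operations, whatever the diameter. By comparison, a polynomial method such as Lanczos quadrature [2] needs a number of steps proportional to the distance before it can detect a distant node.

## 6. Examples

**The exponent in Theorem 5.1.** Let $B_1,B_2$ be 0–1 matrices of order $n$. Form the undirected graph with three layers of $n$ nodes, in which consecutive layers are joined according to $B_1$ and $B_2$. Let $A$ be its adjacency matrix, let $N=3n$, and let $t$ be the largest power of two not exceeding $1/(10N^2)$. For $u$ in the first layer and $v$ in the third,
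$$0\le2t^{-2}\exp(tA)_{uv}-(B_1B_2)_{uv}\le2tN^2\le1/5 .$$
So $\exp(tA)$ with relative accuracy $1/(10N)$ determines $B_1B_2$ exactly. The matrix $tA$ is $20N^2$-bounded. Any improvement of the exponent in Theorem 5.1 would therefore give the same improvement for the exact multiplication of 0–1 matrices.

**The lower bound on the weights.** Give the edges of an undirected graph positive integer lengths $c_{uv}$, and set $A_{uv}=2^{-10Nhc_{uv}}$ on the edges. If $d$ is the weighted distance from $u$ to $v$, then
$$2^{-10Nhd}/N!\le\exp(A)_{uv}\le e^N2^{-10Nhd}.$$
Relative accuracy $1/2$ thus determines $d$. An extension of Theorem 5.1 to arbitrarily small floating-point weights would solve the weighted all-pairs shortest-path problem in matrix multiplication time. The analogous reduction for the inverse is in [12].

## 7. Conclusion

For undirected networks with polynomially bounded weights, all subgraph centralities and communicabilities can be computed to relative accuracy in $\tilde O(N^\omega)$ bit operations. For directed networks with bounded weights, $\tilde O(N(m+N))$ floating-point operations suffice with high probability. Up to logarithmic factors, these are the running times of Seidel's algorithm and of repeated breadth-first search. In the undirected case, the stability of the indices is what makes this possible: errors committed in a small piece can be treated as a harmless change of the network.

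The results are asymptotic. We have not optimized the logarithmic factors or implemented the algorithms, and we make no claim about their speed at practical sizes. Two questions remain open. One is the complexity of the exponential of a dense directed network. The other is whether the factor $\beta$ in Theorem 5.10 can be made logarithmic for sparse undirected networks, as it is in Corollary 5.8.

## References

[1] B. Awerbuch, Complexity of network synchronization, *J. ACM* 32 (1985).

[2] M. Benzi and P. Boito, Quadrature rule-based bounds for functions of adjacency matrices, *Linear Algebra Appl.* 433 (2010).

[3] R. P. Brent, Fast multiple-precision evaluation of elementary functions, *J. ACM* 23 (1976).

[4] J. Demmel, I. Dumitriu and O. Holtz, Fast linear algebra is stable, *Numer. Math.* 108 (2007).

[5] I. S. Duff and J. K. Reid, The multifrontal solution of indefinite sparse symmetric linear equations, *ACM Trans. Math. Software* 9 (1983).

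[6] A. M. Erisman and W. F. Tinney, On computing certain elements of the inverse of a sparse matrix, *Comm. ACM* 18 (1975).

[7] E. Estrada and D. J. Higham, Network properties revealed through matrix functions, *SIAM Rev.* 52 (2010).

[8] E. Estrada and J. A. Rodríguez-Velázquez, Subgraph centrality in complex networks, *Phys. Rev. E* 71 (2005).

[9] A. Farfan, M. Ghadiri and J. Yang, Entrywise approximate solutions for SDDM systems in almost-linear time, arXiv:2511.16570.

[10] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[11] A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.* 10 (1973).

[12] M. Ghadiri, H.-A. Nguyen and J. Yang, Entrywise approximation for matrix inversion and linear systems, arXiv:2504.19054.

[13] N. Hale, N. J. Higham and L. N. Trefethen, Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals, *SIAM J. Numer. Anal.* 46 (2008).

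[14] N. J. Higham, Exploiting fast matrix multiplication within the level 3 BLAS, *ACM Trans. Math. Software* 16 (1990).

[15] S. Pozza and F. Tudisco, On the stability of network indices defined by means of matrix functions, *SIAM J. Matrix Anal. Appl.* 39 (2018); arXiv:1709.05132.

[16] M. Schweitzer, Sensitivity of matrix function based network communicability measures: computational methods and a priori bounds, *SIAM J. Matrix Anal. Appl.* 44 (2023).

[17] R. Seidel, On the all-pairs-shortest-path problem in unweighted undirected graphs, *J. Comput. System Sci.* 51 (1995).

[18] M. Shao, W. Gao and J. Xue, Aggressively truncated Taylor series method for accurate computation of exponentials of essentially nonnegative matrices, *SIAM J. Matrix Anal. Appl.* 35 (2014).

[19] J. D. Ullman and M. Yannakakis, High-probability parallel transitive-closure algorithms, *SIAM J. Comput.* 20 (1991).

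[20] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New bounds for matrix multiplication: from alpha to omega, *Proc. SODA*, 2024.

[21] J. Xue and Q. Ye, Entrywise relative perturbation bounds for exponentials of essentially non-negative matrices, *Numer. Math.* 110 (2008).

[22] J. Xue and Q. Ye, Computing exponentials of essentially non-negative matrices entrywise to high relative accuracy, *Math. Comp.* 82 (2013).

[23] U. Zwick, All pairs shortest paths using bridging sets and rectangular matrix multiplication, *J. ACM* 49 (2002).
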